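# Filtering Extreme Resource Constraints by Plain Subset Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Schichl and Sellmann that generalized arc-consistency for the ExtremeLinearResource constraint, with $n$ binary variables, non-negative integer costs, and integer budget $C$, can be established in time $O(n^2C)$. We show that a partial assignment extends to a solution exactly when some affordable completion leaves less money than the cost of every item already fixed to zero. The theorem then follows from the textbook subset sum recursion. The same observation lowers the bound to $O(nC)$. It also shows that the filtering heuristic of Schichl and Sellmann is exact when it is run as a forward pass followed by a backward pass that prunes as it goes.

## Exhausting an Investment Budget

We study a constraint that arises when a road network is strengthened against earthquakes (Peeta et al. 2010). Reinforcing one more link cannot make the network worse, so a planner may restrict attention to plans in which no further link is affordable. In (Schichl and Sellmann 2015) this restriction was turned into the ExtremeLinearResource constraint. The central algorithmic theorem of that paper (Theorem 4 there) states that the constraint can be filtered exactly in time $O(n^2C)$. Its proof builds and prunes a three-dimensional dynamic program whose states remember the cheapest item skipped so far.

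We show that this item need not be remembered. If a plan skips an undecided item that is still affordable, we can repair the plan by buying the item. The repair is blocked only by items that the current domains forbid, and these are known before the computation starts. Each support test thereby becomes an ordinary subset sum problem with one fixed threshold.

Lemma 1 and Theorem 1 below make up the complete proof, and they rely on no outside result. We then use the lemma to obtain two stronger statements.

## Constraint Definition and Complexity

**Definition 1** (Schichl and Sellmann 2015). *Let $c_1,\dots,c_n$ and $C$ be non-negative integers, the item costs and the budget. For $x\in\{0,1\}^n$ set*
$$\mathrm{slack}(x)=C-\sum_{j=1}^n c_jx_j .$$
*We call $x$ a solution of the ExtremeLinearResource constraint if $\mathrm{slack}(x)\ge 0$, and $\mathrm{slack}(x)<c_j$ for all $j$ with $x_j=0$.*

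**Definition 2.** *Let $D=D_1\times\dots\times D_n$ with non-empty domains $D_j\subseteq\{0,1\}$. For $b\in D_i$, let $D[i{=}b]$ be $D$ with $D_i$ replaced by $\{b\}$. The value $b\in D_i$ is supported if $D[i{=}b]$ contains a solution. Establishing generalized arc-consistency (GAC) means removing exactly the unsupported values.*

*Item $j$ is forbidden in $D$ if $D_j=\{0\}$. We write $\mu(D)$ for the smallest cost of a forbidden item.*

We say that $x$ *skips* item $j$ if $x_j=0$. Throughout, $\min\emptyset=\infty$ and arithmetic operations take unit time. If $C=0$, then $C$ is to be read as 1 in the time bounds.

Let us first place the constraint among related problems. Its solutions are known elsewhere as maximal knapsack packings; see (Ciccarelli et al. 2026) for an overview. For positive item costs, $O(nC)$ operations suffice to optimize over these packings (Furini, Ljubić, and Sinnl 2017) or to count them (Jooken, Leyman, and De Causmaecker 2022). The optimization algorithm gives a second route to the $O(n^2C)$ bound: for each support test, deduct the items fixed to one from the budget and minimize the number of forbidden items used. Both algorithms sort the items, split the packings according to the cheapest skipped item, and share one table among the resulting subproblems. Like the original proof, they describe *all* solutions. For filtering it is enough to know that a solution exists, and this is the source of our simplification.

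The ingredients we use are classical. The subset sum recursion goes back to (Bellman 1957), and filtering by forward and backward passes over its table is due to (Trick 2003). Enlarging a feasible set to a maximal one is folklore. The closest use of that argument known to us is in voting games, where a player is critical in some coalition exactly when it belongs to a minimal winning coalition (see, e.g., Aziz 2008, Lemma 4.2). For weighted games this is, after taking complements, the case of Lemma 1 with one forbidden item and all other items undecided. Our contribution is to apply the argument to arbitrary domains and to draw the consequences for filtering.

**Lemma 1.** *$D$ contains a solution if and only if some $x\in D$ satisfies*
$$0\le \mathrm{slack}(x)<\mu(D). \tag{1}$$

*Proof.* A solution in $D$ skips all forbidden items and therefore satisfies (1).

Conversely, among all $x\in D$ that satisfy (1), take one with the most ones. Suppose that $x_j=0$ and $c_j\le\mathrm{slack}(x)$ for some $j$. Then $c_j<\mu(D)$, so item $j$ is not forbidden. Setting $x_j=1$ thus keeps $x$ in $D$ and preserves (1), contrary to the choice of $x$. Hence $x$ is a solution. □

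The lemma also explains the NP-hardness of exact filtering, by the unit-cost item used in (Schichl and Sellmann 2015, Theorem 3). Take a Subset Sum instance with target $C$, add an item of cost 1, and leave all variables undecided. By (1), the value 0 for the new item is supported exactly when the other items can reach slack 0. In the other direction, subset sum is all that filtering requires.

## Exact Filtering

**Theorem 1** (Schichl and Sellmann 2015, Theorem 4). *For any domains $D$, we can establish GAC for the ExtremeLinearResource constraint in time $O(n^2C)$.*

*Proof.* To decide whether $D$ contains a solution, compute the amounts of money that can remain after the first $j$ decisions:
$$R_0=\{C\},\qquad R_j=\{\,r-ac_j \mid r\in R_{j-1},\ a\in D_j,\ ac_j\le r\,\}. \tag{2}$$
Each $R_j$ is a subset of $\{0,\dots,C\}$, so with Boolean arrays this takes time $O(nC)$. As costs are non-negative, $R_n$ is the set of non-negative slacks attained in $D$. By Lemma 1, $D$ contains a solution if and only if $\min R_n<\mu(D)$.

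Apply this test to each of the at most $2n$ products $D[i{=}b]$, and remove the values that fail. No solution is lost by these removals, so a single round suffices. □

This completes the proof of the original theorem. It needs no state for the cheapest skipped item, no sorting, no decomposition into subproblems, and no graph to prune.

For illustration, take the instance from Figure 1 of (Schichl and Sellmann 2015), with costs $50,40,30,20$ and budget 100, and forbid item 2. Table 1 shows that the value 0 is removed for all other items. The plan $(1,0,0,1)$ shows the lemma at work. It is not a solution, since item 3 still fits. Yet its slack of 30 is below $\mu(D)=40$, so it proves that $x_1=1$ and $x_4=1$ are supported. It does not prove this for $x_3=0$, because that test lowers the threshold to 30.

| Test | $\min R_n$ | Threshold $\mu$ | Supported |
|---|---|---|---|
| $x_1=0$ | 50 | 40 | no |
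| $x_3=0$ | 30 | 30 | no |
| $x_4=0$ | 20 | 20 | no |
| each of $x_1=1$, $x_2=0$, $x_3=1$, $x_4=1$ | 0 | 40 | yes |

Table 1: Support Tests With Item 2 Forbidden

## Faster Filtering

### Sharing the Tables

Each support test changes only one domain, so the tests can share their work. The same saving of a factor $n$ is familiar from the computation of voting power for all players at once (Uno 2003). See also (Staudacher et al. 2021) for indices that count minimal winning coalitions.

**Theorem 2.** *For any domains $D$, we can establish GAC for the ExtremeLinearResource constraint in time $O(nC)$.*

*Proof.* Compute $\mu(D)$ and the sets (2) once, for $D$ itself. Let $L_j(r)$ be the least non-negative amount that can remain if we hold $r$ and then choose $x_{j+1},\dots,x_n$ from their domains. Thus $L_j(r)=\infty$ for $r<0$, and for $0\le r\le C$ we have
$$L_n(r)=r,\qquad L_{j-1}(r)=\min_{a\in D_j}L_j(r-ac_j).$$
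Both tables take time $O(nC)$. By Lemma 1, the value $b\in D_i$ is supported if and only if
$$\min_{r\in R_{i-1}}L_i(r-bc_i)<\mu(D[i{=}b]).$$
The right-hand side is $\mu(D)$ for $b=1$ and $\min\{\mu(D),c_i\}$ for $b=0$. Each of the at most 2$n$ tests therefore takes time $O(C)$. □

### The SKIP and SLACK Heuristic

For their experiments, Schichl and Sellmann use an $O(nC)$ filter based on two bounds, SKIP and SLACK, which they present as a heuristic without a consistency guarantee. Their description does not fix the order in which bounds are computed and nodes are discarded. We specify a natural order and prove exactness for it. We make no claim about their implementation.

Consider the graph with nodes $(j,r)$ for $r\in R_j$. For each $a\in D_j$ and $r\in R_{j-1}$ with $ac_j\le r$, it has an edge labeled $x_j=a$ from $(j-1,r)$ to $(j,r-ac_j)$. The paths from the root $(0,C)$ to a leaf $(n,s)$ correspond to the assignments in $D$ with slack $s$.

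- **Forward pass.** Set $\mathrm{SKIP}=\infty$ at the root. For an edge $e$ leaving a node $u$, set $\mathrm{SKIP}(e)=\min\{\mathrm{SKIP}(u),c_j\}$ if its label is $x_j=0$, and $\mathrm{SKIP}(e)=\mathrm{SKIP}(u)$ otherwise. At every node other than the root, SKIP is the maximum over the incoming edges.
- **Backward pass.** A leaf $(n,s)$ has $\mathrm{SLACK}=s$ and survives if $s<\mathrm{SKIP}(n,s)$. An edge $e$ entering $v$ survives if $v$ survives and $\mathrm{SLACK}(v)<\mathrm{SKIP}(e)$. A non-leaf node survives if one of its outgoing edges does, and its SLACK is the least SLACK at the head of such an edge. Everything else is discarded.

We keep $b\in D_i$ if and only if some edge labeled $x_i=b$ survives.

**Theorem 3.** *For any domains $D$, these two passes establish GAC in time $O(nC)$.*

*Proof.* The graph has $O(nC)$ nodes and edges, and each pass takes linear time.

Let $x\in D$ be a solution with slack $s$. Every item that $x$ skips costs more than $s$, so $\mathrm{SKIP}>s$ all along its path. By induction from the leaf, the whole path survives, with $\mathrm{SLACK}\le s$ at its nodes. Hence all supported values are kept.

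Conversely, let an edge $e$ from $u$ to $v$ with label $x_i=b$ survive, and set $s=\mathrm{SLACK}(v)$. Then a path leads from $v$ to the surviving leaf $(n,s)$. Together with $e$ and any path from the root to $u$ in the unpruned graph, it gives an assignment in $D[i{=}b]$ with slack $s\ge0$. Every path from the root to a leaf skips all forbidden items, so $s<\mathrm{SKIP}(n,s)\le\mu(D)$. If $b=0$, we also have $s<\mathrm{SKIP}(e)\le c_i$. Therefore $s<\mu(D[i{=}b])$, and $b$ is supported by Lemma 1. □

## Conclusion

We showed that a support test for the ExtremeLinearResource constraint compares two numbers: the least non-negative slack that can be attained, and the cost of the cheapest forbidden item. This reduces the $O(n^2C)$ filtering theorem to a one-step repair argument and the subset sum recursion. The same comparison yields exact filtering in time $O(nC)$, either from two shared tables or from the SKIP and SLACK bounds evaluated in the order given above.

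## References

Aziz, H. 2008. Complexity of comparison of influence of players in simple games. arXiv:0809.0519.

Bellman, R. 1957. *Dynamic Programming*. Princeton University Press.

Ciccarelli, F.; Furini, F.; Pferschy, U.; and Rener, E. 2026. Inclusion-wise extremal knapsack problems are (mostly) hard to approximate. arXiv:2610.18017.

Furini, F.; Ljubić, I.; and Sinnl, M. 2017. An effective dynamic programming algorithm for the minimum-cost maximal knapsack packing problem. *European Journal of Operational Research* 262(2):438–448.

Jooken, J.; Leyman, P.; and De Causmaecker, P. 2022. Features for the 0-1 knapsack problem based on inclusionwise maximal solutions. arXiv:2211.09665.

Peeta, S.; Salman, F. S.; Gunnec, D.; and Viswanath, K. 2010. Pre-disaster investment decisions for strengthening a highway network. *Computers & Operations Research* 37(10):1708–1719.

Schichl, H., and Sellmann, M. 2015. Predisaster preparation of transportation networks. In *Proceedings of the 29th AAAI Conference on Artificial Intelligence*, 709–715.

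Staudacher, J.; Kóczy, L. Á.; Stach, I.; Filipp, J.; Kramer, M.; Noffke, T.; Olsson, L.; Pichler, J.; and Singer, T. 2021. Computing power indices for weighted voting games via dynamic programming. *Operations Research and Decisions* 31(2):123–145.

Trick, M. A. 2003. A dynamic programming approach for consistency and propagation for knapsack constraints. *Annals of Operations Research* 118(1–4):73–84.

Uno, T. 2003. Efficient computation of power indices for weighted majority games. Technical Report NII-2003-006E, National Institute of Informatics, Tokyo.
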